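# Characterizing the Extended Shapley Value within Hierarchical Choquet Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Labreuche and Fossier explain hierarchical multi-criteria models with an influence index, characterized by six axioms imposed on all models on a tree. We show that the same axioms determine the index when they are imposed only on hierarchical Choquet integrals, or only on $k$-additive ones, with freely chosen utility functions on the attributes. For 2-additive integrals, an arbitrarily small neighborhood of the elicited aggregation functions is enough. On a binary tree, one strictly increasing Choquet integral per node is enough. These classes are in general not closed under addition, and may contain no unanimity game on two or more attributes. No continuity of the index is assumed. The results follow from a transfer of uniqueness from single nodes to the whole tree. Two counterexamples show that the neighborhood result fails for 3-additive integrals, and that the transfer fails for the geometric mean.

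## 1 Introduction

In Multi-Criteria Decision Aiding (MCDA), a decision maker often asks which attributes make one alternative score higher than another. For criteria arranged in a tree, Labreuche and Fossier [2018] answer with an influence index $I^{\mathrm{EOw}}$. Their main theorem states that it is the only index satisfying six axioms. These axioms range over all aggregation functions, whereas an application uses very few of them.

**Example 1** *The maritime patrol model of [Labreuche and Fossier, 2018] computes the priority of a ship from six scores $z_1,\dots,z_6$, through four 2-additive Choquet integrals:*

$$z_7=0.2z_3+0.8(z_2\vee z_3),\qquad z_8=(z_4+z_5)/2,$$
$$z_9=0.2z_6+0.2z_8+0.6(z_6\vee z_8),\qquad z_{10}=\big((z_1\vee z_7)+(z_1\wedge z_9)+(z_7\wedge z_9)\big)/3.$$

*A commander may accept the axioms for models close to this one, and have no opinion on other models.* ■

On a smaller class of models the axioms say less, and other indices may appear. This raises three questions.

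**Q1 (Family):** Is the index still unique on hierarchical Choquet integrals?

**Q2 (Neighborhood):** Is it unique when the aggregation functions stay close to the elicited ones?

**Q3 (Fixed aggregation):** Is it unique when they do not vary at all?

Throughout, the utility functions on the attributes are free. Our contributions are the following:

- The answer to **Q1** is yes, for every tree and every order of additivity. The answer to **Q2** is yes for 2-additive integrals. The answer to **Q3** is yes for strictly increasing Choquet integrals that are symmetric, or 2-additive without a triangle of interactions (Sect. 5).
- The theorem of Labreuche and Fossier follows as a corollary, and remains true if all aggregation functions must be nondecreasing (Sect. 5).
- For classes of Choquet integrals satisfying a regularity condition, uniqueness at each node taken alone implies uniqueness on the tree (Sect. 5 and 6).
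- The answer to **Q2** can be no for 3-additive integrals, and the transfer from nodes to trees can fail outside Choquet integrals (Sect. 7).

## 2 Model and Notations

### 2.1 Classes of Hierarchical Models

Let $T$ be a finite rooted tree with leaves $N_T$, and let $\mathrm{Ch}(l)$ be the set of children of an aggregation node $l$. Each leaf $i$ has an attribute $X_i$ with at least two values.

A *class* $\mathcal C$ specifies, for each aggregation node $l$, a nonempty set $\mathcal C_l$ of functions $[0,1]^{\mathrm{Ch}(l)}\to[0,1]$. A *model* $U$ of the class consists of arbitrary utility functions $u_i:X_i\to[0,1]$ and of one $H_l\in\mathcal C_l$ per aggregation node. For an alternative $x$, leaf $i$ has score $u_i(x_i)$, node $l$ applies $H_l$ to the scores of its children, and $U(x)$ is the score of the root.

### 2.2 Choquet Integrals

A *capacity* on a finite set $C$ is a nondecreasing set function $\mu$ with $\mu(\varnothing)=0$ and $\mu(C)=1$. Its *Choquet integral* [Choquet, 1953] is

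$$H(z)=\int_0^1\mu(\{i:z_i>t\})\,dt=\sum_{\varnothing\ne S\subseteq C}m_S\min_{i\in S}z_i, \tag{1}$$

where the $m_S$ are the Möbius coefficients of $\mu$. The function $H$ is continuous and commutes with positive affine changes of scale. It is linear on each region where the order of the coordinates is fixed. We call it:

- *$k$-additive* if $m_S=0$ for $|S|>k$ [Grabisch, 1997]. The case $k=1$ gives the weighted sums, and $k=|C|$ gives all Choquet integrals.
- *symmetric* if $\mu(S)$ depends only on $|S|$. These are the ordered weighted averages.
- *triangle-free* if it is 2-additive and the graph of pairs with $m_{ij}\neq0$ has no triangle.
- *strict* if it is strictly increasing in each variable, that is, if all coefficients of all its linear pieces are positive.

### 2.3 Subtrees

*Hiding* an aggregation node $j$ deletes everything below it. Node $j$ becomes a leaf with attribute $[0,1]$ and identity utility, and each alternative is given its former score at $j$. A *subtree* is obtained from $T$ by hiding any number of nodes.

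We denote by $\Delta(\mathcal C)$ the set of tuples $(x,y,T',U)$, where $T'$ is a subtree, $U$ is a model of the class on $T'$, and $x,y$ are alternatives. This set is closed under hiding.

### 2.4 Games and the Extended Owen Value

The *game* of $(x,y,T',U)$ is the set function

$$v(S)=U(y_S,x_{-S}),\qquad S\subseteq N_{T'},$$

where $(y_S,x_{-S})$ agrees with $y$ on $S$ and with $x$ elsewhere. We do not require $v(\varnothing)=0$. Leaf $i$ is *null* if $v(S\cup\{i\})=v(S)$ for all $S$. Leaves $i,j$ are *equivalent* if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S$ containing neither. The *unanimity game* $e_S$ equals 1 on the supersets of $S$ and 0 elsewhere.

Order the children of each node of $T'$ uniformly at random and independently. This orders the leaves. If $P_i$ is the set of leaves preceding leaf $i$, then

$$I_i^{\mathrm{EOw}}(x,y,T',U)=\mathbb E\big[v(P_i\cup\{i\})-v(P_i)\big]. \tag{2}$$

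An aggregation node receives the sum over the leaves below it. On a *flat* tree, which has a single aggregation node, (2) is the Shapley value.

### 2.5 Jensen's Equation

A map $F$ on a convex set is *Jensen* if $F(\frac{z+z'}2)=\frac{F(z)+F(z')}2$ for all $z,z'$. A map on $\mathbb R^d$ is *$\mathbb Q$-affine* if it is a constant plus an additive map, not necessarily continuous. We use one classical result [Kuczma, 2009, Sect. 13.2]:

> A Jensen map from a nonempty open convex subset of $\mathbb R^d$ to $\mathbb R^p$ is the restriction of a $\mathbb Q$-affine map.

If a $\mathbb Q$-affine map vanishes on a nonempty relatively open subset of a linear subspace, it vanishes on that subspace. Indeed, its additive part vanishes on the small vectors of the subspace, and hence on their integer multiples.

## 3 Related Works

Formula (2) is the value of Winter [1989] for level structures, which extends those of Shapley [1953] and Owen [1977]. The closest work is [Labreuche and Fossier, 2018], whose axioms we keep unchanged. Later work on hierarchical Choquet integrals concerns the computation of this value [Labreuche, 2022], and the learning and identifiability of the models [Bresson *et al.*, 2020; 2021].

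**Other Axioms.** For the Owen and Winter values, additivity has been replaced by balanced contributions [Calvo *et al.*, 1996], marginality [Khmelnitskaya and Yanovskaya, 2007] or differential marginality [Casajus, 2010]. These results change the axioms, and do not tell whether the original ones suffice on a small class.

**Smaller Domains.** Dubey [1975] characterizes the Shapley value on monotone simple games, replacing additivity by a transfer axiom. Neyman [1989] keeps additivity and works on the additive group generated by the subgames of one game. His result is the closest to ours in spirit. That group contains the unanimity components of the game, so the usual decomposition is available in it.

The decomposition is not available here, for two reasons:

- If all aggregation functions are strict, an attribute whose utility changes has a nonzero effect in every context. Then no nonzero multiple of $e_S$ with $|S|\ge2$ is a game of the class.
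- Even the class of all Choquet integrals is not closed under averaging. On the tree $((1,2),3)$, compare $(0,0,0)$ with $(1,1,1)$ and average the games of $z_1\wedge z_3$ and $z_2\vee z_3$. We get $v(\{1\})<v(\{2\})$ and $v(\{1,3\})>v(\{2,3\})$, which no nondecreasing root can produce.

Instead, we cut the move from $x$ to $y$ into smaller moves. Decompositions along the variables are familiar in additive cost sharing [Friedman and Moulin, 1999], where additivity is assumed on a whole cone of cost functions. Here the decomposition is derived from the sums that stay in the class.

## 4 Axiomatic Properties

An *influence index* on $\Delta(\mathcal C)$ assigns a real number $I_i(x,y,T',U)$ to each tuple and each node $i$ of $T'$. The axioms of Labreuche and Fossier are required only for tuples of $\Delta(\mathcal C)$.

> **Restricted Values (RV):** For each $T'$, the index is a function of the game $v$.
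>
> **Null Attribute (NA):** A null leaf has influence 0.
>
> **Restricted Equal Treatment (RET):** Equivalent leaves with the same parent have equal influences.
>
> **Additivity (ADD):** If models $U,U',U''$ of the class on $T'$ satisfy $U+U'=U''$ on all alternatives, then $I(x,y,T',U)+I(x,y,T',U')=I(x,y,T',U'')$.
>
> **Generalized Efficiency (GE):** The root has influence $U(y)-U(x)$. The influence of an aggregation node is the sum of those of its children.
>
> **Consistency with Restricted Tree (CRT):** If neither of the nodes $i,j$ is at or below the other, hiding $j$ does not change the influence of $i$.

The index $I^{\mathrm{EOw}}$ satisfies these axioms on every class. Axioms **RV**, **NA** and **ADD** are clear from (2), and **GE** follows by telescoping. Exchanging two sibling leaves preserves the distribution of the order, which gives **RET**. Finally, let $i$ be a leaf not below $j$. Then $P_i$ contains all or none of the leaves below $j$, and does not depend on the orders drawn at or below $j$. This gives **CRT**.

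Under **RV** we write $I(v)$, the subtree being understood.

**Lemma 1** *Assume **RV** and **ADD**. If $v$, $v'$ and $v+v'$ are games of the class on the same subtree, then $I(v+v')=I(v)+I(v')$. For a class of Choquet integrals, we also have*

$$I\Big(\frac{v+v'}2\Big)=\frac{I(v)+I(v')}2 \tag{3}$$

*whenever the three arguments are games of the class.*

*Proof.* Fix alternatives $x^0,y^0$ that differ on every attribute. Any game $v$ of the class is obtained at $(x^0,y^0)$ from a model whose utilities are constant on $X_i\setminus\{x_i^0\}$. This model satisfies $U(x)=v(\{i:x_i\ne x^0_i\})$ for all $x$. The three models built in this way therefore meet the condition of **ADD**.

For Choquet integrals, halving the utilities halves the game. So $I(v/2)=I(v)/2$, and (3) follows by adding $v/2$ and $v'/2$. ∎

## 5 Characterization of the Influence Index

The interior of a set of $k$-additive integrals is taken in the affine space of coefficients $(m_S)_{1\le|S|\le k}$ with sum 1. The next result answers **Q1**, **Q2** and **Q3**.

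**Theorem 1** *Let $T$ be any tree. Assume that each $\mathcal C_l$ has one of the following forms, which may vary from node to node:*

*(a) the set of all $k$-additive Choquet integrals, for some $k\ge1$;*

*(b) a convex set of 2-additive Choquet integrals with nonempty interior;*

*(c) a nonempty set, possibly a singleton, of strict Choquet integrals, each of which is symmetric or triangle-free.*

*Then $I^{\mathrm{EOw}}$ is the only influence index on $\Delta(\mathcal C)$ satisfying **RV**, **NA**, **RET**, **ADD**, **GE** and **CRT**.*

With $n$ leaves and a bounded number of children per node, the games of these classes depend on $O(n)$ parameters, against $2^n$ for arbitrary games. Every Choquet integral of two variables is triangle-free, so (c) covers any fixed choice of strict integrals on a binary tree.

**Example 2 (Ex. 1 cont.)** *Keep the functions at nodes 8 and 9 fixed. At nodes 7 and 10, allow the 2-additive integrals whose Möbius coefficients are within $\varepsilon$ of the elicited ones. The first two sets have form (c) and the other two have form (b). For every $\varepsilon>0$, the axioms on this class force $I^{\mathrm{EOw}}$.* ■

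We derive Theorem 1 from a more general statement. Let $\mathcal H$ be a set of functions $[0,1]^C\to[0,1]$. Its *local games* are the set functions

$$a_{H,\xi,\zeta}(S)=H(\zeta_S,\xi_{-S}),\qquad H\in\mathcal H,\quad \xi,\zeta\in[0,1]^C.$$

They form a set $\mathcal A(\mathcal H)$. For a map $J:\mathcal A(\mathcal H)\to\mathbb R^C$, consider the following condition.

> **(Z)** For every $a$: $\sum_iJ_i(a)=0$; $J_i(a)=0$ if $i$ is null in $a$; and $J_i(a)=J_j(a)$ if $i,j$ are equivalent in $a$.

Under (Z), $J(a)=0$ whenever the non-null elements of $a$ are pairwise equivalent.

We call $\mathcal H$ *rigid* if $J=0$ is the only map that satisfies (Z) and is additive, meaning that $J(a+a')=J(a)+J(a')$ whenever all three games are in $\mathcal A(\mathcal H)$. This says that the axioms single out the Shapley value on the flat tree with functions $\mathcal H$.

A set $\mathcal H$ of Choquet integrals is *regular* if for each $H\in\mathcal H$ there is a strict $H'\in\mathcal H$, possibly $H$ itself, such that the segment $[H,H']$ lies in $\mathcal H$.

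**Theorem 2** *If every $\mathcal C_l$ is a regular and rigid set of Choquet integrals, then $I^{\mathrm{EOw}}$ is the only index on $\Delta(\mathcal C)$ satisfying the six axioms.*

**Theorem 3** *The sets of forms (a), (b) and (c) are regular and rigid.*

These two theorems, proved in Sect. 6, give Theorem 1. The original characterization is then a consequence.

**Corollary 1** *Let utilities and hidden attributes range over $\mathbb R$. The six axioms characterize $I^{\mathrm{EOw}}$ when all aggregation functions are allowed [Labreuche and Fossier, 2018], and also when only the nondecreasing ones are.*

*Proof.* Fix a subtree with at least one aggregation node, and let $D=I-I^{\mathrm{EOw}}$. The first part of Lemma 1 holds with the same proof.

Number the leaves and put $w(S)=\sum_{i\in S}2^i$. Every strictly increasing function of $w$ is a game, obtained with sums at the lower nodes and an increasing function of the sum at the root. These games form an open convex cone in the space of set functions. As $D$ is additive on this cone, it agrees there with an additive map $\bar D$ defined on the whole space. For any game $v$ and large $M$, both $Mw$ and $v+Mw$ lie in the cone. Hence $D(v)=\bar D(v)$.

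For $\lambda\in[0,1]$, the games $\lambda e_S$ come from hierarchical Choquet integrals: take minima over the children that meet $S$, or constant utilities if $S=\varnothing$. By Theorem 1(a), $\bar D$ vanishes on them. They generate all set functions as a group, so $\bar D=0$. ∎

## 6 Proofs of the Characterization

### 6.1 From the Tree to One Node

We begin the proof of Theorem 2. Let $I$ satisfy the axioms and put $D=I-I^{\mathrm{EOw}}$. We show by induction on the depth of a node that $D$ vanishes at this node, for all tuples in which it is present. At the root, this is **GE**.

Assume it for an aggregation node $l$, and let $C=\mathrm{Ch}(l)$ and $p=|C|$. In every subtree containing $C$ we have $\sum_{i\in C}D_i=0$. By **CRT**, hiding one child of $l$ does not change $D$ at the other children. It therefore does not change $D$ at that child either. So we may assume that all children of $l$ are leaves.

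Fix the aggregation functions other than $H_l$, and the utilities of $x$ and $y$ at the leaves outside $C$. The game has the form

$$v(R\cup S)=\varphi_R(a(S)),\qquad S\subseteq C,\quad R\subseteq N_{T'}\setminus C,$$

where $a$ is the local game at $l$. Each $\varphi_R$ is continuous and piecewise affine, being a composition of such functions. Let $\Gamma\subset(0,1)$ be a finite set containing the breakpoints of all the $\varphi_R$.

As $H_l$ and the utilities on $C$ vary, $a$ ranges over $\mathcal A=\mathcal A(\mathcal C_l)$. Put $J(a)=(D_i(v))_{i\in C}$. Elements that are null or equivalent in $a$ are so in $v$, and thus $J$ satisfies (Z). By (3), it also satisfies a restricted midpoint rule.

> **(M)** Let $a$, $a'$ and $\frac{a+a'}2$ be in $\mathcal A$. If, for every $S$, no point of $\Gamma$ lies strictly between $a(S)$ and $a'(S)$, then $J(\frac{a+a'}2)=\frac{J(a)+J(a')}2$.

The next lemma completes the induction, and hence the proof of Theorem 2.

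### 6.2 Crossing the Breakpoints

**Lemma 2** *Let $\mathcal H$ be a regular and rigid set of Choquet integrals, and let $\Gamma\subset(0,1)$ be finite. A map $J$ on $\mathcal A=\mathcal A(\mathcal H)$ satisfying (Z) and (M) is zero.*

*Proof.* Fix a strict $H\in\mathcal H$ and put $F(\xi,\zeta)=J(a_{H,\xi,\zeta})$. We call the points $(\zeta_S,\xi_{-S})$ the *vertices* of $(\xi,\zeta)$.

**Step 1: small scores.** Choose $\eta\in(0,1)$ below all points of $\Gamma$. The map $a\mapsto J(\eta a)$ satisfies (Z), vanishes at $0$, and preserves all midpoints within $\mathcal A$. It is therefore additive, because $\frac{a+a'}2$ is the midpoint both of $a,a'$ and of $0,a+a'$. By rigidity it is zero. Thus $F=0$ on $[0,\eta]^{2p}$.

**Step 2: endpoints.** Let $t\mapsto a_t$, $t\in[0,1]$, be a continuous piecewise affine path in $\mathcal A$. For all small $t>0$, (M) gives

$$J(a_0)=2J(a_t)-J(a_{2t}). \tag{4}$$

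It follows that if $F$ vanishes on an open convex set outside finitely many hyperplanes, then it vanishes on the closure of that set. Indeed, from any point of the closure, follow a segment to a point of the open set that lies on none of the hyperplanes. This segment meets each hyperplane at most once, and (4) applies.

**Step 3: splitting a move.** Fix all coordinates except $(\xi_i,\zeta_i)=(s,s')$, and write $f(s,s')$ for $F$. Each value of the local game is a continuous piecewise affine function of $s$ alone or of $s'$ alone. Divide $[0,1]$ into finitely many closed intervals on which all these functions are affine and do not cross $\Gamma$.

By (M), $f$ is Jensen on the product of any two of these intervals. The two diagonals of a rectangle have the same midpoint. So the alternating sum of $f$ over the four corners vanishes for each axis-parallel rectangle inside such a product. By summation, it vanishes for all axis-parallel rectangles. In particular,

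$$f(s,s')=f(s,t)+f(t,s')-f(t,t)\qquad\text{for all }s,s',t\in[0,1]. \tag{5}$$

**Step 4: boxes on which $H$ is linear.** Let $B\subseteq(0,1)^C$ be a product of open intervals on which $H(z)=\sum_iw_iz_i$. All $w_i$ are positive. We show that $F=0$ on $B\times B$, even if $H(B)$ meets $\Gamma$. Put $d_i=w_i(\zeta_i-\xi_i)$.

Suppose first that all $d_i$ are integer multiples of some $\delta>0$. We use induction on the number of nonzero $d_i$. If there is none, all elements are null and $F=0$. Otherwise, apply (5) to a coordinate with $d_i\ne0$, at a point $t$ between $\xi_i$ and $\zeta_i$ such that $w_i(t-\xi_i)\in\delta\mathbb Z$. The term $f(t,t)$ vanishes by induction, so $F$ adds up when the move is cut at $t$. Similarly, (5) and induction give

$$f(\xi_i,\zeta_i)+f(\zeta_i,\xi_i)=f(\xi_i,\xi_i)+f(\zeta_i,\zeta_i)=0.$$

By reversing and cutting moves, we reduce to the case where every nonzero $d_i$ equals $\delta$. The non-null elements are then pairwise equivalent, so $F=0$.

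For the general case, remove from $B\times B$ the hyperplanes on which some vertex has its $H$-value in $\Gamma$. Let $\Omega$ be one of the resulting open convex cells. By (M) and Sect. 2.5, $F$ agrees on $\Omega$ with a $\mathbb Q$-affine map $A$. The vectors $d$ attained on $\Omega$ form an open set, which contains $p$ linearly independent rational vectors $q^1,\dots,q^p$. Each subspace

$$W_r=\{(\xi,\zeta)\in\mathbb R^{2p}:d\in\mathbb Rq^r\}$$

meets $\Omega$, and $F=0$ on $W_r\cap\Omega$ by the first case. So $A$ vanishes on every $W_r$. In particular $A(0)=0$, so $A$ is additive. Since $W_1+\dots+W_p=\mathbb R^{2p}$, we get $A=0$. Step 2 then gives $F=0$ on $B\times B$.

**Step 5: a breakpoint at a single vertex.** Let $P$ be the open convex set of points of $(0,1)^{2p}$ whose $2p$ coordinates are in a given strict order. Let $P'\subseteq P$ consist of the points for which at most one vertex has its $H$-value in $\Gamma$. We show that $F$ is Jensen on a ball around each $(\xi^*,\zeta^*)\in P'$.

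If no vertex has its value in $\Gamma$, this follows from (M). Otherwise let $z^*=(\zeta^*_S,\xi^*_{-S})$ be the exceptional vertex. Its coordinates are distinct, so $H$ is linear on an open box $B\ni z^*$.

Choose $t\in B$, with $t_i\notin\{\xi_i^*,\zeta_i^*\}$ for all $i$, such that every point other than $z^*$ of the grid

$$\prod_{i\in C}\{\xi_i^*,t_i,\zeta_i^*\}$$

has distinct coordinates and an $H$-value outside $\Gamma$. Grid points that use no coordinate of $t$ already have these properties. The others exclude only finitely many hyperplanes of values of $t$, because all coefficients of $H$ are positive. So such a $t$ exists.

Keep $t$ fixed and apply (5) in every coordinate. This writes $F(\xi,\zeta)$ as a signed sum of $3^p$ values of $F$, in which the $i$th pair of arguments is $(\xi_i,t_i)$, $(t_i,\zeta_i)$ or $(t_i,t_i)$.

One term uses $(t_i,\zeta_i)$ for $i\in S$ and $(\xi_i,t_i)$ for $i\notin S$. Near $(\xi^*,\zeta^*)$ its argument lies in $B\times B$, so it vanishes by Step 4.

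At $(\xi^*,\zeta^*)$, the vertices of every other term are grid points different from $z^*$. On a small ball, the local game of such a term is therefore affine in $(\xi,\zeta)$ and takes no value in $\Gamma$. By (M), these terms are Jensen on that ball, and so is $F$.

**Step 6: conclusion.** On $P$, the value $H(\zeta_S,\xi_{-S})$ is a linear form involving exactly the variables $\zeta_i$ for $i\in S$ and $\xi_i$ for $i\notin S$. Any two of these forms are linearly independent. Hence $P'$ is $P$ minus finitely many affine subspaces of codimension two, and is open and connected.

By Step 5, $F$ agrees locally on $P'$ with $\mathbb Q$-affine maps. Two such maps that agree on an open set are equal, so one of them represents $F$ on all of $P'$. The set $P'$ meets $(0,\eta)^{2p}$, so this map is zero by Step 1. This holds for every order of the coordinates, and Step 2 gives $F=0$ on $[0,1]^{2p}$.

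Finally, let $H\in\mathcal H$ be arbitrary and take $H'$ as in the definition of regularity. For $0<t\le1$, the integral $(1-t)H+tH'$ is a strict member of $\mathcal H$. Applying (4) to its local games gives $J(a_{H,\xi,\zeta})=0$. ∎

**Example 3** *Identity (5) uses only the midpoint rule, so it also holds for $I$ itself. Let $U=\frac{z_1+z_2}2\wedge z_3$, keep $z_3=\frac12$, and move $(z_1,z_2)$ from $(0,0)$ to $(1,\frac12)$. Cut the move of $z_1$ at $\frac12$. In both halves, attributes 1 and 2 are equivalent. In the correction term, attribute 1 is null. The axioms thus force*

$$(I_1,I_2)=(\tfrac14,\tfrac14)+(\tfrac18,\tfrac18)-(0,\tfrac14)=(\tfrac38,\tfrac18).\quad ■$$

### 6.3 Flat Organizations

We now prove Theorem 3. The case $|C|=1$ is trivial, so let $|C|\ge2$.

Sets of form (a) are convex and contain the arithmetic mean, which is strict. In a set of form (b), each difference $\mu(S\cup\{i\})-\mu(S)$ with $i\notin S$ is a nonnegative and nonconstant affine function of the coefficients. It is thus positive at interior points, which are therefore strict. Sets of form (c) have only strict members. All three forms are regular.

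For rigidity, let $J$ be additive on $\mathcal A=\mathcal A(\mathcal H)$ and satisfy (Z). As in Lemma 1, $J(a/2)=J(a)/2$ and $J$ preserves midpoints. For $H\in\mathcal H$ with capacity $\mu$, and disjoint $L,M\subseteq C$, put

$$b_{L,M}(S)=\mu\big(L\cup(S\cap M)\big).$$

This is the local game of $\xi=1_L$ and $\zeta=1_{L\cup M}$. We say that $b_{L,M}$ is *settled* if $J(\lambda b_{L,M})=0$ for all $\lambda\in[0,1]$.

**Lemma 3** *(i) If all the games $b_{L,M}$ of $H$ are settled, then $J$ vanishes on all local games of $H$. (ii) The game $b_{L,M}$ is settled if $|M|\le1$, or if $|M|=2$ and $H$ is strict.*

*Proof.* (i) Let $0=\theta_0<\dots<\theta_r=1$ list 0, 1 and the coordinates of $\xi$ and $\zeta$. Omitting $H$ from the notation, the usual layer decomposition of (1) reads

$$a_{\xi\wedge\theta_h,\,\zeta\wedge\theta_h}=a_{\xi\wedge\theta_{h-1},\,\zeta\wedge\theta_{h-1}}+(\theta_h-\theta_{h-1})\,a_{1[\xi\ge\theta_h],\,1[\zeta\ge\theta_h]}. \tag{6}$$

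All three terms are in $\mathcal A$. So it suffices to treat multiples of games with binary $\xi,\zeta$.

Suppose that $(\xi_i,\zeta_i)=(1,0)$. When its other arguments are binary, $H$ is affine in the $i$th one. Thus the games with $i$th pairs $(1,0)$ and $(0,1)$ have the same midpoint as those with pairs $(0,0)$ and $(1,1)$, namely the game with pair $(\frac12,\frac12)$. The same holds after multiplication by $\lambda$. Induction on the number of pairs $(1,0)$ reduces the claim to the games $\lambda b_{L,M}$.

(ii) For $|M|\le1$, use (Z). For $M=\{i,j\}$, put $\alpha=\mu(L\cup\{i\})-\mu(L)$ and $\beta=\mu(L\cup\{j\})-\mu(L)$. We may assume $\alpha\ge\beta>0$. Given $0<\lambda\le\beta/\alpha$, take

$$\xi=1_L,\qquad\zeta=1_L+\lambda 1_{\{i\}}+\frac{\alpha\lambda}{\beta}1_{\{j\}}.$$

In this local game $i$ and $j$ are equivalent and the other elements are null, so $J$ vanishes on it. Its first layer in (6) is $\lambda b_{L,M}$, and its other layers have at most one non-null element. Hence $J(\lambda b_{L,M})=0$. Larger values of $\lambda$ follow by repeated halving. ∎

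**Form (c).** By Lemma 3(i), it suffices to settle every $b_{L,M}$. If $H$ is symmetric, the elements of $M$ are pairwise equivalent and the others are null, so (Z) applies.

If $H$ is triangle-free, we use induction on $|M|$, starting from Lemma 3(ii). When $|M|\ge3$, some distinct $i,j\in M$ have $m_{ij}=0$. With its other arguments binary, $H$ is then jointly affine in $(z_i,z_j)$. Therefore

$$\tfrac12\big(b_{L,M}+b_{L,M\setminus\{i,j\}}\big)=\tfrac12\big(b_{L,M\setminus\{i\}}+b_{L,M\setminus\{j\}}\big),$$

and this common midpoint is the local game obtained by setting $\zeta_i=\zeta_j=\frac12$. Multiplying by $\lambda$ and applying $J$ settles $b_{L,M}$.

**Forms (a) and (b).** Take $k=2$ in case (b). Let $V_k$ be the span of the $e_S$ with $|S|\le k$. By (1), $\mathcal A\subseteq V_k$. Consider

$$O=\{c+\lambda\mu:\ c,\lambda>0,\ c+\lambda<1,\ \mu\text{ the capacity of an interior point of }\mathcal H\}.$$

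This set is open in $V_k$. It lies in $\mathcal A$, as we see by taking $\xi_i=c$ and $\zeta_i=c+\lambda$ for all $i$. On a ball in $O$ with center $o$, the map $J$ is a constant plus an additive map $\bar J$ defined on $V_k$. For $a\in\mathcal A$ and large $r$, the game $o+2^{-r}a$ is in this ball, so

$$J(a)=2^r\big(J(o+2^{-r}a)-J(o)\big)=\bar J(a).$$

It remains to show that $\bar J=0$.

In case (a), the games $\lambda e_S$ with $|S|\le k$ and $\lambda\in[0,1]$ belong to $\mathcal A$, and $J$ vanishes on them by (Z). They generate $V_k$ as a group.

In case (b), fix $i\ne j$. The linear map $a\mapsto a(\cdot\cap\{i,j\})$ sends $V_2$ onto the space $V_{ij}$ of set functions depending only on $i$ and $j$. It therefore sends $O$ onto an open subset of $V_{ij}$. This subset consists of local games $c+\lambda b_{\varnothing,\{i,j\}}$ of strict integrals, on which $J$ vanishes by additivity and Lemma 3(ii). So $\bar J=0$ on each $V_{ij}$, and these spaces sum to $V_2$. This proves Theorem 3. ∎

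## 7 Can the Assumptions Be Dropped?

### 7.1 Case of Interactions of Order Three

Form (b) does not extend to 3-additive integrals.

**Theorem 4** *On the flat tree with three leaves, there is a nonempty open convex set of strict Choquet integrals on which the six axioms do not determine the index.*

*Proof.* Take the strict integrals with $m_{13},m_{23},m_{123}>0$ and $m_{12}+m_{123}<0$. One of them has $m_i=\frac13$, $m_{12}=-0.1$, $m_{13}=m_{23}=0.04$ and $m_{123}=0.02$.

For a local game $a$, let $\hat a_S$ be its Möbius coefficients, and put $J(a)=\hat a_{123}\,(1,1,-2)$. This map is additive and not identically zero. Its components sum to zero, and it vanishes when some element is null. For (Z), it remains to check that neither 1 nor 2 is equivalent to 3 when $\hat a_{123}\ne0$.

Let $E_i$ be the interval between $\xi_i$ and $\zeta_i$, and $\sigma_i$ the sign of $\zeta_i-\xi_i$. For $\{i,j,h\}=\{1,2,3\}$, formula (1) gives

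$$\hat a_{123}=\sigma_1\sigma_2\sigma_3\,m_{123}\,|E_1\cap E_2\cap E_3|,\qquad \hat a_{ij}=\sigma_i\sigma_j\int_{E_i\cap E_j}\big(m_{ij}+m_{123}1[\xi_h>t]\big)\,dt.$$

Suppose that $\hat a_{123}\neq0$ and that 1 and 3 are equivalent. Then $a(\{1\})=a(\{3\})$, so $\sigma_1=\sigma_3$ by strictness. The formulas show that $\hat a_{12}$ and $\hat a_{23}$ are nonzero with opposite signs, whereas equivalence makes them equal. The pair 2, 3 is treated in the same way. Hence adding $J$ to the Shapley value gives a second index. ∎

### 7.2 Case of the Geometric Mean

Rigidity at every node does not imply uniqueness for general aggregation functions.

**Theorem 5** *Let $T=((1,2,3,4),5)$. Allow all weighted sums at the lower node, and only $(s,t)\mapsto\sqrt{st}$ at the root. Both sets are rigid, but the six axioms do not determine the index on this class.*

*Proof.* The weighted sums are rigid by Theorem 3. The local games of the geometric mean are the arrays $(\alpha_r\beta_s)_{r,s\in\{0,1\}}$ with $\alpha,\beta\in[0,1]^2$. An additive $J$ satisfying (Z) is additive in $\alpha$ and in $\beta$, and vanishes when either is constant. Now $\alpha=(\alpha_0,0)+(0,\alpha_1)$, and $(\alpha_0,0)+(0,\alpha_0)$ is constant. The same holds for $\beta$. So it suffices to treat $\alpha_0=\beta_0=0$, where the two elements are equivalent and $J=0$.

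On the tree $T$, the restriction $g$ of a game $v$ to the subsets of $\{1,2,3,4\}$ is the square root of an affine set function. Let $a^*(S)=\sum_{i\in S}i/10$. Put $\rho(v)=\lambda$ if $g=\lambda\sqrt{a^*}$ for some $\lambda>0$, and $\rho(v)=0$ otherwise.

We claim that $\rho$ is additive. Let $v+v'=v''$ be games of the class, with restrictions $g,g',g''$. We may assume that $\rho$ is nonzero on at least one of them. Write

$$(g^2,g'^2,g''^2)(S)=c+\sum_{i\in S}d_i\in\mathbb R^3.$$

Every $d_i$ is nonzero, because one coordinate is a positive multiple of $a^*$. Since $g+g'=g''$, all these points are zeros of the quadratic form

$$Q(r)=r_1^2+r_2^2+r_3^2-2(r_1r_2+r_1r_3+r_2r_3).$$

This form is nondegenerate on $\mathbb R^3$, so two $Q$-orthogonal isotropic vectors are proportional.

Taking mixed differences in $S$ shows that $d_1,\dots,d_4$ are pairwise $Q$-orthogonal. They are linearly dependent, so some $d_j$ is isotropic. From $Q(c)=Q(c+d_j)=0$ we get $c\in\mathbb Rd_j$. For $i\ne j$, the equality $Q(c+d_i)=0$ then gives $Q(d_i)=0$, so $d_i\in\mathbb Rd_j$. Hence $g,g',g''$ are all multiples of $\sqrt{a^*}$, which proves the claim.

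On $T$, add $\rho(v)$ to $I_1^{\mathrm{EOw}}$ and subtract it from $I_2^{\mathrm{EOw}}$. Change nothing on the other subtrees. Axioms **RV**, **ADD**, **GE** and **CRT** still hold. When $\rho(v)\ne0$, none of the leaves $1,\dots,4$ is null and no two of them are equivalent. So **NA** and **RET** hold as well. ∎

## 8 Conclusion and Perspectives

The extended Shapley value can be justified without leaving the class of hierarchical Choquet integrals. For 2-additive models, it is enough to accept the six axioms for aggregation functions arbitrarily close to the elicited ones, with free utility functions.

Three questions remain open. Lemma 1 uses two-valued utility functions, so our proof does not cover classes in which utilities must be continuous on connected attributes. We have not determined exactly which single 2-additive integrals containing a triangle are rigid. Finally, we do not know whether rigidity at every node is necessary in Theorem 2.

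## References

[Bresson *et al.*, 2020] R. Bresson, J. Cohen, E. Hüllermeier, C. Labreuche, and M. Sebag. Neural representation and learning of hierarchical 2-additive Choquet integrals. In *IJCAI*, 2020.

[Bresson *et al.*, 2021] R. Bresson, J. Cohen, E. Hüllermeier, C. Labreuche, and M. Sebag. On the identifiability of hierarchical decision models. In *KR*, 2021.

[Calvo *et al.*, 1996] E. Calvo, J. Lasaga, and E. Winter. The principle of balanced contributions and hierarchies of cooperation. *Mathematical Social Sciences*, 31:171–182, 1996.

[Casajus, 2010] A. Casajus. Another characterization of the Owen value without the additivity axiom. *Theory and Decision*, 69:523–536, 2010.

[Choquet, 1953] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5:131–295, 1953.

[Dubey, 1975] P. Dubey. On the uniqueness of the Shapley value. *International Journal of Game Theory*, 4:131–139, 1975.

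[Friedman and Moulin, 1999] E. Friedman and H. Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory*, 87:275–312, 1999.

[Grabisch, 1997] M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92:167–189, 1997.

[Khmelnitskaya and Yanovskaya, 2007] A. Khmelnitskaya and E. Yanovskaya. Owen coalitional value without additivity axiom. *Mathematical Methods of Operations Research*, 66:255–261, 2007.

[Kuczma, 2009] M. Kuczma. *An Introduction to the Theory of Functional Equations and Inequalities*. Birkhäuser, 2nd edition, 2009.

[Labreuche and Fossier, 2018] C. Labreuche and S. Fossier. Explaining multi-criteria decision aiding models with an extended Shapley value. In *IJCAI*, 2018.

[Labreuche, 2022] C. Labreuche. Explanation with the Winter value: Efficient computation for hierarchical Choquet integrals. *International Journal of Approximate Reasoning*, 151, 2022.

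[Neyman, 1989] A. Neyman. Uniqueness of the Shapley value. *Games and Economic Behavior*, 1:116–118, 1989.

[Owen, 1977] G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, pages 76–88. Springer, 1977.

[Shapley, 1953] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.

[Winter, 1989] E. Winter. A value for cooperative games with levels structure of cooperation. *International Journal of Game Theory*, 18:227–240, 1989.
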